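# On the Asymptotic Properties of a Poisson-Weights Entropy Estimator for Non-negative Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Chaubey and Vu (2020) states that, under five conditions, the mean-log entropy estimator based on Poisson weights equals $-n^{-1}\sum\log f(X_i)+o(n^{-1/2})$ almost surely. We prove the theorem as stated in a few lines, by showing that two of its conditions are incompatible: it holds vacuously. We then give an elementary proof of all its conclusions under conditions that can be met. These are a bounded density with finite weighted Fisher information and square-integrable $\log f(X)$, a smoothing parameter between $n^{h_0}$ and $n^h$ with $1/2<h_0\le h<1$, and a finite moment of order greater than $1/(2-2h)$. An example shows that this moment threshold cannot be lowered.

**Keywords:** entropy estimator, Poisson weights, Hellinger distance, random mappings, asymptotic normality.

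## 1 Introduction

Let $X,X_1,X_2,\dots$ be independent random variables with a common density $f$ on $(0,\infty)$ and entropy

$$H_f=-\int_0^\infty f(x)\log f(x)\,dx. \tag{1.1}$$

If $f$ were known, $H_f$ could be estimated by the average of $-\log f(X_i)$. The question considered here is whether replacing $f$ by a density estimator, computed from the same sample, changes this average by only $o(n^{-1/2})$.

Joe (1989) and Hall and Morton (1993) studied entropy estimators based on kernels and histograms, and the latter authors stressed that root-$n$ consistency depends on the tails of $f$. Eggermont and LaRiccia (1999) obtained best asymptotic normality for an integral-type kernel estimator. Recently, Ghosh *et al.* (2026) answered the question for the maximum likelihood estimator of a Gaussian mixture with compactly supported mixing measure, using bracketing entropy.

For non-negative data, density estimators with Poisson weights go back to Gawronski and Stadtmüller (1980) and Chaubey and Sen (1996). The closest work to ours is Chaubey and Vu (2020), whose Theorem 2.1 gives an almost sure answer for such an estimator. Their argument, the only one we know for that theorem, combines uniform consistency, the law of the iterated logarithm and a differentiated bias expansion. The expansion, their equation (2.15), is applied to the random estimator rather than to its mean, so the sampling fluctuation is left out. We use none of these ingredients.

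Several of our devices are borrowed. Weighted integration of a Riccati equation is standard in oscillation theory (Kamenev 1978). Controlling a fitted likelihood by its integral over all samples is due to Shtarkov (1987). For multinomial models, that quantity is known to be related to the tree function of random mappings (Szpankowski 1998). Averaging over sample splits follows Hoeffding (1963). The comparison of log-likelihood with Hellinger distance, at the cost of a logarithm, is in the spirit of Wong and Shen (1995). Han *et al.* (2020) also control smoothing bias through Fisher information. All the versions needed here are proved below.

The paper is arranged as follows. Section 2 proves the theorem exactly as stated (Theorem 2.1). Since that proof shows the statement to be vacuous, we go on to bound the error for any bounded density with a finite mean (Theorem 2.2), and deduce the intended conclusions under satisfiable conditions (Theorem 2.3). Section 3 compares the conditions through examples.

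## 2 The Entropy Estimator for Non-negative Support

For a smoothing parameter $k=k_n>0$, put

$$K(x,y)=k\,e^{-kx}\frac{(kx)^j}{j!}\qquad\text{when } j<ky\le j+1,\quad j=0,1,\dots$$

The Poisson smoothed histogram and the mean-log entropy estimator are

$$\hat f_n(x)=\frac1n\sum_{j=1}^nK(x,X_j),\qquad \hat H_n=-\frac1n\sum_{i=1}^n\log\hat f_n(X_i). \tag{2.1}$$

Throughout, $c$ and $C$ denote positive constants that may depend on $f$ and on fixed exponents, but not on $n$, $k$ or the truncation point $T$ used below.

The kernel is a gamma density in $x$ and a Poisson histogram in $y$, so

$$\int_0^\infty K(x,y)\,dx=\int_0^\infty K(x,y)\,dy=1. \tag{2.2}$$

The Poisson$(kx)$ probabilities are largest at the index $j$ with $j<kx\le j+1$. Together with Stirling's formula, this gives

$$M(x):=K(x,x)=\max_yK(x,y),\qquad \frac{ck}{\sqrt{1+kx}}\le M(x)\le\frac{Ck}{\sqrt{1+kx}}. \tag{2.3}$$

We begin with the statement of Chaubey and Vu (2020).

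**Theorem 2.1.** *Suppose that*

- (C1) $\mathbb E[X^{-2}]<\infty$,
- (C2) $\mathbb E[(\log f(X))^2]<\infty$,
- (C3) $f'$ *is bounded and Lipschitz of order* $\alpha$, *and* $\int_0^\infty f'<\infty$,
- (C4) $f$ *is twice differentiable and* $\int_0^\infty f''/f<\infty$,
- (C5) $k_n=o(n^h)$ *for some* $h\in(1/2,1)$.

*Then*

$$\hat H_n=-\frac1n\sum_{i=1}^n\log f(X_i)+o(n^{-1/2})\quad a.s., \tag{2.4}$$

$$\hat H_n\overset{a.s.}{\to}H_f,\qquad \sqrt n\,(\hat H_n-H_f)\overset{D}{\to}\mathcal N\big(0,\operatorname{Var}[\log f(X)]\big). \tag{2.5}$$

*Proof.* We show that no density satisfies both (C1) and (C4). Whether the integral in (C4) is a Lebesgue integral or a convergent improper one, there is a finite $Q\ge0$ such that $\int_a^b f''/f\le Q$ on every compact interval where $f>0$.

Let $(b_0,b_1)$ be a component of $\{x>0:f(x)>0\}$, and put $\psi=f'/f$ there. Since $\psi'=f''/f-\psi^2$ and $2z-z^2\le1$,

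$$\frac{d}{dt}\big[(t-a)^2\psi(t)\big]\le1+(t-a)^2\frac{f''(t)}{f(t)}.$$

For $b_0<a<x<b_1$, integration and Fubini's theorem give

$$(x-a)^2\psi(x)\le(x-a)+\int_a^x2(v-a)\Big(\int_v^x\frac{f''}{f}\Big)dv\le(x-a)+Q(x-a)^2.$$

Letting $a\downarrow b_0$, we obtain

$$\psi(x)\le Q+\frac1{x-b_0}. \tag{2.6}$$

Thus $e^{-Qx}f(x)/(x-b_0)$ is non-increasing, so $f(x)\ge c(x-b_0)$ just to the right of $b_0$. If $b_0>0$, this is impossible, because $b_0$ is then an interior minimum and $f(b_0)=f'(b_0)=0$. Hence $b_0=0$ and $f(x)\ge cx$ near zero. It follows that $\mathbb E[X^{-2}]=\infty$, contrary to (C1). □

This proof says nothing about the estimator, so we now establish (2.4) and (2.5) under conditions that can be met. Write

$$I_n=\frac1n\sum_{i=1}^n\log\frac{\hat f_n(X_i)}{f(X_i)},\qquad f_k(x)=\mathbb E[K(x,X)],\qquad \beta_k=\int_0^\infty\big(\sqrt{f_k}-\sqrt f\big)^2.$$

Then (2.4) says that $I_n=o(n^{-1/2})$ a.s. The next theorem requires no smoothness.

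**Theorem 2.2.** *Suppose that*

- $f$ *is bounded,*
- $\mathbb E[X^r]<\infty$ *for some* $r\ge1$,
- $1\le k\le n$.

*Then, for every* $\varepsilon>0$,

$$I_n=O\Big(n^{\varepsilon}\big[\beta_k+(k/n^2)^{r/(2r+1)}\big]\Big)\quad a.s. \tag{2.7}$$

*Proof.* Fix an integer $p\ge1$, and let $\|\cdot\|_p$ denote the $L^p$ norm of a random variable. We use two elementary facts.

(a) If $\mathbb E e^{Z}\le1$, then $\mathbb P(Z>t)\le e^{-t}$, and so $\|Z^+\|_p\le p$.

(b) If $S$ is a sum of independent variables with values in $[0,a]$, then $\|(\sqrt S-\sqrt{\mathbb ES})^2\|_p\le Ca$.

To check (b), take $a=1$, $\mu=\mathbb ES$ and $\zeta=(S-\mu)/\sqrt{1+\mu}$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb Ee^{\pm\zeta}\le e$. Considering $\mu\le1$ and $\mu>1$ separately gives $(\sqrt S-\sqrt\mu)^2\le2|\zeta|+2\zeta^2$, and (b) follows.

For $1\le T\le n$, write $I_n=I_{n,1}+I_{n,2}$, where $I_{n,1}$ contains the terms with $X_i\le T$. Put $\tau=\mathbb P(X>T)$. By (2.3),

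$$\int_0^TM\le C\sqrt{kT},\qquad\text{and}\qquad \frac{M(x)}n\ge cn^{-3/2}\ \text{ for }x\le n. \tag{2.8}$$

We first show that, for large $n$,

$$\|I_{n,1}\|_p\le C\Big[\tau+\Big(\beta_k+\frac{\sqrt{kT}}n\Big)\log n\Big]. \tag{2.9}$$

**Analysis of $I_{n,1}$ from above.** Let $(1+\tau)L(x,y)$ equal $K(x,y)$ for $x\le T$ and $f(x)$ for $x>T$. Then $\int L(x,y)\,dx\le1$. Also $L(x,y)\le L(x,x)$, and $d:=\int L(x,x)\,dx\le C\sqrt{kT}$. Cancelling $f$ against the joint density and expanding the product over $i$, we get

$$\mathbb Ee^{nI_{n,1}}\le(1+\tau)^n\,n^{-n}\sum_\sigma\int\prod_{i=1}^nL(x_i,x_{\sigma(i)})\,dx_1\cdots dx_n,$$

where $\sigma$ ranges over all maps of $\{1,\dots,n\}$ into itself.

In each cycle of $\sigma$, choose one index $i$ and bound its factor by $L(x_i,x_i)$. The remaining arrows $i\to\sigma(i)$ form a forest rooted at the chosen indices. Integrate from the leaves to the roots. Each root contributes $d$, and every other index contributes at most $1$. The integral is therefore at most $(1+d)^{\kappa(\sigma)}$, where $\kappa(\sigma)$ is the number of cycles.

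Now $(1+d)^{\kappa(\sigma)}$ is the sum of $d^{|\Gamma|}$ over all sets $\Gamma$ of cycles of $\sigma$. A uniformly random map contains a given family of disjoint cycles of total length $\ell$ with probability $n^{-\ell}$. There are at most $n^q/q$ possible cycles of length $q$. Consequently,

$$n^{-n}\sum_\sigma(1+d)^{\kappa(\sigma)}\le\prod_{q=1}^n(1+dn^{-q})^{n^q/q}\le(en)^d.$$

By (a), $\|I_{n,1}^+\|_p\le\tau+(d\log(en)+p)/n$, which is within the bound (2.9).

**Analysis of $I_{n,1}$ from below.** For each set $A\subset\{1,\dots,n\}$ of size $m=\lfloor n/2\rfloor$, define

$$u_A(x)=\frac1{n-m}\sum_{j\notin A}K(x,X_j),\qquad g_A=\frac Mn+\Big(1-\frac1n\Big)u_A.$$

The average of $g_A(X_i)$ over the sets $A$ containing $i$ is exactly $\hat f_n(X_i)$. By concavity of the logarithm, $-I_{n,1}$ is at most the average over all $A$ of

$$Z_A=\frac1m\sum_{i\in A}\mathbf 1\{X_i\le T\}\log\frac{f(X_i)}{g_A(X_i)}.$$

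These variables have a common distribution, so $\|I_{n,1}^-\|_p\le\|Z_A^+\|_p$. Fix $A$ and drop the subscript. Since $0\le u\le M$, we have $\max(u,M/n)\le g\le u+M/n$.

Put $s=1/\log n\le1$. The function $v^{2+2s}-(1+s)v^2+s$ and its derivative vanish at $v=1$, and its second derivative is at most $12e^2$ on $[0,n]$. The function is therefore at most $45(v-1)^2$ there. For large $n$, (2.8) allows us to take $v=\sqrt{f/g}$ on $(0,T]$. Multiplying by $g$ gives

$$f\,(f/g)^s\le f+s(f-g)+45(\sqrt f-\sqrt g)^2.$$

As $u$ is a density and $g\ge u$, we have $\int_0^T(f-g)\le\int_T^\infty u$. Hence

$$\tau+\int_0^Tf\,(f/g)^s\le1+sV,\qquad V:=\int_T^\infty u+45\log n\int_0^T(\sqrt f-\sqrt g)^2.$$

Given the observations outside $A$, the terms of $Z$ are independent, and the conditional mean of $e^{smZ}$ is at most $(1+sV)^m\le e^{smV}$. So (a), applied to $sm(Z-V)$, gives

$$\|Z^+\|_p\le\|V\|_p+\frac{p\log n}{m}.$$

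It remains to bound the two integrals in $V$. The first is a sum of independent terms in $[0,2/n]$, with mean $\int_T^\infty f_k\le2\tau+2\beta_k$. By (b), its norm is at most $C(\tau+\beta_k+1/n)$. For the second,

$$(\sqrt f-\sqrt g)^2\le3\Big[(\sqrt f-\sqrt{f_k})^2+(\sqrt{f_k}-\sqrt u)^2+\frac Mn\Big].$$

Here $u(x)$ is a sum of independent terms in $[0,2M(x)/n]$, with mean $f_k(x)$. By (b), Minkowski's integral inequality and (2.8), the second integral has norm at most $C(\beta_k+\sqrt{kT}/n)$. This proves (2.9).

Now choose $T=(n^2/k)^{1/(2r+1)}\in[1,n]$, so that

$$T^{-r}=\sqrt{kT}/n=(k/n^2)^{r/(2r+1)}=:\eta,\qquad \tau\le C\eta.$$

By (2.9) and Markov's inequality,

$$\mathbb P\big(|I_{n,1}|>n^\varepsilon(\beta_k+\eta)\big)\le(Cn^{-\varepsilon}\log n)^p.$$

This is summable for $p>1/\varepsilon$, so the Borel–Cantelli lemma gives the bound (2.7) for $I_{n,1}$.

**Analysis of $I_{n,2}$.** We have $\sum_i\mathbb P(X_i>i)\le\mathbb E[X]$ and $\mathbb P(X_i\le i,\ f(X_i)<i^{-3})\le i^{-2}$. Hence, almost surely, for all large $n$ and all $i\le n$, we have $X_i\le n$ and $f(X_i)\ge n^{-3}$. Since $M(X_i)/n\le\hat f_n(X_i)\le k\le n$, (2.8) shows that every logarithm in $I_n$ is then at most $C\log n$ in absolute value. By the strong law of large numbers,

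$$|I_{n,2}|\le C\log n\cdot T^{-r}\,\frac1n\sum_{i=1}^nX_i^r=O(\eta\log n)\quad a.s.$$

Adding the two parts gives (2.7). □

Only the deterministic quantity $\beta_k$ is left to estimate. We use the condition

- (F) $f$ is bounded, $w=\sqrt f$ is locally absolutely continuous on $(0,\infty)$, and $J:=\int_0^\infty x\,w'(x)^2dx<\infty$.

For a smooth positive density, $4J=\int xf'^2/f$ is a weighted Fisher information.

**Theorem 2.3.** *Let* $1/2<h_0\le h<1$, *and suppose that*

- (C2) *holds,*
- *either* (F) *holds, or both* (C3) *and* (C4) *hold,*
- $\mathbb E[X^r]<\infty$ *for some* $r>1/(2-2h)$,
- $n^{h_0}\le k_n\le n^h$ *for all large* $n$.

*Then (2.4) and (2.5) hold.*

*Proof.* Note that $r>1$, so $\mathbb E[X]<\infty$.

**Reduction to (F).** Assume (C3) and (C4). A density with bounded derivative is bounded. The argument for (2.6), applied to $x\mapsto f(-x)$, gives $\psi(x)\ge-Q-1/(b_1-x)$, and it excludes $b_1<\infty$ just as it excluded $b_0>0$. Thus $f>0$ and $|\psi(x)|\le Q+1/x$ on $(0,\infty)$. The function $4xw'^2=xf\psi^2$ is at most $(Q+1)\sup|f'|$ on $(0,1]$, and at most $(Q+1)^2xf$ on $[1,\infty)$. Hence (F) holds.

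**Analysis of $\beta_k$.** By (2.2), $\sqrt{f_k(x)}$ is the $L^2$ norm of $w$ under the probability measure $K(x,y)\,dy$. The triangle inequality gives

$$\beta_k\le\iint K(x,y)\big(w(y)-w(x)\big)^2dx\,dy.$$

Let $\tilde w(x)=w(\max(x,1/k))$, so that $\int(w-\tilde w)^2\le\sup f/k$. By Cauchy–Schwarz, $(\tilde w(y)-\tilde w(x))^2$ is at most $|y-x|$ times the integral of $\tilde w'^2$ between $x$ and $y$. Using (2.2) again, we obtain

$$\beta_k\le\frac{6\sup f}k+3\int_{1/k}^\infty w'(t)^2\,W(t)\,dt, \tag{2.10}$$

where $W(t)$ is the integral of $|y-x|K(x,y)$ over the pairs $(x,y)$ with $t$ strictly between them.

Fix $t\ge1/k$. Let $N$ be a unit-rate Poisson process and $U$ an independent uniform variable on $(0,1)$. Then $Y_x=(N(kx)+U)/k$ has density $K(x,\cdot)$ and is non-decreasing in $x$. Put $\rho=\inf\{x:Y_x>t\}$. If $t$ lies strictly between $x$ and $Y_x$, then

$$\rho\le x<t<Y_x\le Y_t\qquad\text{or}\qquad Y_t\le Y_x<t<x\le\rho.$$

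Therefore $W(t)\le\mathbb E\big[|\rho-t|\,|\rho-Y_t|\big]$.

Given $U$, the variable $k\rho$ is gamma distributed with unit scale and shape $\lfloor kt-U\rfloor+1$, which is within $1$ of $kt$. Thus

$$\mathbb E(\rho-t)^2\le\frac{kt+2}{k^2}\le\frac{3t}k,\qquad \mathbb E(Y_t-t)^2=\frac{kt+1/3}{k^2}\le\frac{3t}k.$$

It follows that $W(t)\le6t/k$, and (2.10) becomes

$$\beta_k\le\frac{6\sup f+18J}{k}. \tag{2.11}$$

Inserting this in Theorem 2.2 gives

$$I_n=O\big(n^{\varepsilon-h_0}+n^{\varepsilon-(2-h)r/(2r+1)}\big)\quad a.s.$$

The inequality $(2-h)r/(2r+1)>1/2$ is equivalent to $r>1/(2-2h)$. A small enough $\varepsilon$ therefore yields (2.4). Finally, (2.5) follows from (C2), the strong law of large numbers and the central limit theorem. □

## 3 Comparison of Conditions: Some Examples

Theorem 2.3 drops (C1), and it adds a lower bound on $k_n$ and a moment condition. Neither addition can simply be omitted.

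**Remark 3.1.** *Some lower bound on the smoothing parameter is needed.*

For $\gamma\ge4$, the density $f(x)=\gamma(1+x)^{-\gamma-1}$ satisfies (C2)–(C4) and has moments of all positive orders below $\gamma$. The choice $k_n=1$ satisfies (C5). It gives $\hat f_n\le1$ and hence $\hat H_n\ge0$, whereas $H_f=1+1/\gamma-\log\gamma<0$. Even consistency fails. We do not claim that the restriction $h_0>1/2$ is optimal, since Theorem 2.2 permits smaller $k$ whenever $\beta_k$ is small enough.

**Remark 3.2.** *The moment threshold cannot be lowered.*

Let $1/2<h<1$, $k=n^h$ and $1\le r<1/(2-2h)$. We construct a density satisfying (C2)–(C4) and $\mathbb E[X^r]<\infty$ for which both (2.4) and asymptotic normality fail.

Choose $\delta>0$ with $3\delta<1-h$ and $r(1-h+3\delta)<1/2-\delta$. Put

$$n_j=2^{2^j},\qquad\lambda_j=n_j^{-(1-h+3\delta)},\qquad\pi_j=c_0\,n_j^{-1/2+\delta},\qquad f(x)=\sum_{j\ge1}\pi_j\lambda_je^{-\lambda_jx},$$

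where $c_0$ makes $\sum\pi_j=1$. Then $f$, $f'$ and $f''$ are bounded, and (C3) holds. Also $\mathbb E[X^r]<\infty$, because $\sum\pi_j\lambda_j^{-r}<\infty$.

For large $x$, the first $j$ with $\lambda_j\le1/x$ has $\lambda_j=\lambda_{j-1}^2>x^{-2}$. This term alone gives $f(x)\ge x^{-C}$, which implies (C2). Since $\log f$ is convex and decreasing,

$$|\psi(x)|\le x^{-1}\log\big(f(0)/f(x)\big)=O(x^{-1}\log x)\qquad(x\to\infty).$$

As $|\psi|\le1$ and $0<f''/f=\psi'+\psi^2$, condition (C4) follows. The proof of (2.11) used only (C3), (C4) and a finite mean, so that bound applies.

Take $n=n_j$ and $T=n^{1-h}$. We have $\lambda_jT\to0$, while $\lambda_lT\ge n^{(1-h-3\delta)/2}$ for $l<j$. Hence $\tau\sim\pi_j$, and (2.9) and (2.11) give $\mathbb E|I_{n,1}|=O(\pi_j)$. For $x>T$, the inequality $\sqrt z\,e^{-z}\le e^{-z/2}$ gives

$$\sqrt x\,f(x)\le\sum_l\pi_l\sqrt{\lambda_l}\,e^{-\lambda_lT/2}\le C\pi_j\sqrt{\lambda_j}\le Cn^{h/2-1-\delta/2}.$$

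On the other hand, $\sqrt x\,M(x)/n\ge cn^{h/2-1}$ there. Every observation above $T$ thus satisfies $\hat f_n(X_i)/f(X_i)\ge cn^{\delta/2}$. The number of these observations is binomial with mean $n\tau\to\infty$, so $I_{n,2}\ge(\delta/3)\pi_j\log n$ with probability tending to one.

It follows that $\sqrt n\,I_n\to\infty$ in probability along $(n_j)$, which proves the claim. The boundary case $r=1/(2-2h)$ is not decided here.

**Remark 3.3.** *Theorem 2.3 covers the usual lifetime densities.*

Gamma and Weibull densities with shape parameter at least $1$ satisfy (C2) and (F), and have all positive moments. For these, (2.4) and (2.5) hold with $k=n^h$ for every $h\in(1/2,1)$. They include three of the four densities simulated by Chaubey and Vu (2020), although those simulations use a smaller $k$. The fourth, the uniform density, has a jump at $1$ and does not satisfy (F).
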